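\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\Var}{\mathit{Var}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\size}[1]{\|#1\|}
\newcommand{\collapse}{\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}}

\title{Black-Box SAT Preprocessing for\\ MaxSAT Instances of Bounded Core Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Variable elimination, subsumption elimination and self-subsuming resolution are
known to be sound for MaxSAT once the clauses carry labels and the three rules
are restricted to respect them. The restrictions can block much of what the rules
achieve for SAT. We show how to use an \emph{arbitrary} polynomial-time SAT
preprocessor with frozen variables, unchanged, on unlabelled subformulas of the
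input. Suppose that some optimal solution gives up at most $k$ soft constraints,
and that, once the frozen variables are assigned, minimal cores contain at most a
constant number $h$ of soft constraints. Let $s$ bound the size of the
preprocessor's output on the hard clauses together with any subset of the soft
constraints. We compute in polynomial time an instance with the same optimum, of
size $\Ot(k^{h+1})\,s$ deterministically, or of size $\Ot(k^h)\,s$ with a small
probability of error. The number and the weights of the soft constraints enter
only polylogarithmically. A minimum-cost correction set can be recovered in
polynomial time, and under a gluing condition so can a full solution. For weighted
CNFs and equivalence-preserving preprocessors, $h=1$ and the gluing condition
always holds. The theorem contains the known soundness of the labelled rules as a
special case. Finally, unless $\collapse$, the bound $k^hs$ cannot be lowered to
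$(k^hs)^{1-\varepsilon}$, even if the preprocessor is bounded variable elimination.
\end{abstract}

\section{Introduction}\label{s:intro}

MaxSAT solvers spend much of their time testing formulas that consist of the hard
clauses and some of the soft clauses of the input. A SAT preprocessor may simplify
each of these formulas considerably. It is natural to ask whether this ability can
be turned into a single simplification of the MaxSAT instance, performed before
the search begins.

Belov, Morgado and Marques-Silva~\cite[Theorem~2]{BMM13} gave an answer for three
techniques. They proved that bounded variable elimination, subsumption elimination
and self-subsuming resolution are sound for MaxSAT when restated for labelled
CNFs~\cite{BM12,BJM13}. They also described the price. Label-sets grow, equal
clauses with different labels are not merged, and in plain MaxSAT no input clause
can subsume another. Their approach was developed further in~\cite{BSJ15,KBSJ17},
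and has since been generalized by cost-aware redundancy
rules~\cite{IBJ22,BBL24,BBBL25} and by pseudo-Boolean certification~\cite{IOT24}.
These works give conditions under which an individual step is valid for MaxSAT.
They do not make use of a SAT preprocessor whose steps violate the conditions, and
they do not relate the size of the result to the size attainable for SAT. A
relation of the latter kind was found by Brakensiek and Guruswami~\cite{BG25}, who
bound the size of approximate CSP sparsifiers in terms of non-redundancy. Their
theorem does not come with an efficient algorithm.

This paper has three results. First, we extend the theorem of~\cite{BMM13} from
three label-restricted rules to all SAT preprocessors with frozen variables, and
add a size guarantee (Theorem~\ref{th:main}). The preprocessor is run on
$\Ot(k^h)$ unlabelled subformulas chosen at random, or on $\Ot(k^{h+1})$ chosen
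deterministically, and the outputs are joined into one MaxSAT instance. Here $k$
bounds the number of labels removed by some optimal solution, and the constant $h$
bounds the size of minimal cores under assignments to the frozen variables.
Reconstructing the unfrozen variables requires a gluing condition. For weighted
CNFs the condition holds with $h=1$ for every equivalence-preserving technique,
and also for the elimination of variables that the hard clauses define. Second, in
this last setting we dispense with $k$, at the cost of a factor $1+\varepsilon$ in
the quality of the solution (Theorem~\ref{th:apx}). Third, we prove that the size
bound of the randomized construction is essentially optimal for every $h$, unless
$\collapse$ (Theorem~\ref{th:lb}).

Several of the ideas come from other areas. Running a black box on random
substructures, so as to tolerate $k$ deletions, is the method of Dinitz and
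Krauthgamer~\cite{DK11} for fault-tolerant spanners. Chitnis et al.~\cite{CCE16}
compress $d$-Hitting Set to size $\Ot(k^d)$ by hashing the vertices to $O(k)$
colours and keeping one edge per set of colours; this is the closest precedent for
our pools. For unit weights and a preprocessor that only deletes implied clauses,
an overhead of $k+1$ can be had more simply, by the peeling argument of Nagamochi
and Ibaraki~\cite{NI92}. Our two families of pools are adapted from group
testing~\cite{KS64,CN20,PS20}. What we add is a reduction in which the MaxSAT
solver names the removed labels, and a small circuit checks that the remaining
pools account for all other labels. This makes the result exact for arbitrary
weights, and for preprocessors that rewrite clauses and eliminate variables.

\section{Preliminaries}\label{s:prelim}

A CNF formula is a finite set of clauses, and $\Box$ is the empty clause. The
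\emph{size} $\size{G}$ of a formula $G$ is one plus the number of its clauses plus
the number of its literal occurrences. An assignment $\tau$ to a set of variables
$X$ \emph{extends to} $G$ if $G$ has a model that agrees with $\tau$. Whenever
necessary, models are completed with arbitrary values for variables that do not
occur in the formula. We write $[n]=\{1,\dots,n\}$. Circuits have fan-in two.

\subsubsection{Weighted and labelled CNFs}

A \emph{weighted CNF (WCNF)} consists of hard clauses and of soft clauses with
positive integer weights, written in binary. A \emph{MaxSAT model} is an assignment
that satisfies the hard clauses, and its cost is the total weight of the soft
clauses it falsifies. A \emph{MaxSAT solution} is a MaxSAT model of least cost, and
that cost is the \emph{optimum}.

A \emph{weighted labelled CNF (LCNF)} $\Phi$ is a finite set of clauses $C^L$, each
annotated with a finite set $L$ of labels~\cite{BM12,BMM13}. We let $\Lambda$ be the
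set of all labels of $\Phi$. Each $l\in\Lambda$ has a positive integer weight
$w(l)$, and $w(R)$ is the total weight of a set $R\subseteq\Lambda$. Throughout,
$m\ge1$ bounds $|\Lambda|$ and $W\ge1$ bounds the weights. Each $M\subseteq\Lambda$
\emph{induces} the ordinary, unlabelled formula
\[
  F_M=\{\,C \mid C^L\in\Phi,\ L\subseteq M\,\}.
\]
The clauses of $F_\emptyset$ are hard, and we assume that they are satisfiable. An
\emph{MUS} is a minimal $M$ such that $F_M$ is unsatisfiable. An \emph{MCS} is a
minimal $R$ such that $F_{\Lambda\setminus R}$ is satisfiable. A WCNF is viewed as
an LCNF by giving each soft clause a label of its own, and each hard clause none.

\subsubsection{Maximum satisfiability}

We allow a part of the objective to be left out of the preprocessing. An
\emph{instance} is a triple $(\Phi,X,\Gamma)$, where $\Phi$ is a weighted LCNF, $X$
is a set of \emph{frozen} variables, and $\Gamma$ is a possibly empty set of
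weighted soft clauses over $X$. A \emph{candidate} is a pair $(R,\mu)$ such that
$R\subseteq\Lambda$ and $\mu$ is a model of $F_{\Lambda\setminus R}$. Its cost is
$w(R)$ plus the weight of the clauses of $\Gamma$ falsified by $\mu$. A
\emph{solution} is a candidate of least cost. For $\Gamma=\emptyset$ this is the
MaxSAT problem for LCNFs of~\cite{BMM13}, and the sets $R$ that occur in solutions
are the minimum-cost MCSes. Following~\cite{BMM13}, we call a transformation
\emph{sound for MaxSAT} if a solution of its input can be computed in polynomial
time from any MaxSAT solution of its output. The reconstruction may consult the
input and the record of the transformation.

Any set $K\subseteq\Lambda$ can be moved into $\Gamma$ by the usual \emph{selector
encoding}. For each $l\in K$, add a new variable $a_l$ to $X$, and add the clause
$(a_l)$ with weight $w(l)$ to $\Gamma$. Replace each $C^L$ by
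$(C\lor\bigvee_{l\in L\cap K}\neg a_l)^{L\setminus K}$. Setting $a_l=0$ then has
the same effect and the same cost as removing $l$.

\subsubsection{SAT preprocessing}

We use only the following interface.

\begin{definition}\label{def:pre}
A \emph{SAT preprocessor} is a polynomial-time algorithm $\p$ that maps a CNF
formula $G$ and a set of variables $X$ to a CNF formula $\p(G,X)$, such that
(i)~every assignment to $X$ that extends to $G$ also extends to $\p(G,X)$, and
(ii)~from $G$, $X$ and a model of $\p(G,X)$ one can compute in polynomial time a
model of $G$ with the same values on $X$.
\end{definition}

For $X=\emptyset$ the definition asks only for equisatisfiability and model
reconstruction. Equivalence-preserving techniques, such as subsumption elimination
and self-subsuming resolution, satisfy it for every $X$. So does \emph{bounded
variable elimination (BVE)}~\cite{EB05}, which replaces the clauses containing a
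variable $x\notin X$ by their non-tautological resolvents on $x$, provided that
this reduces the number of clauses. So does blocked clause
elimination~\cite{JBH10} with blocking literals outside $X$. The preprocessor may
introduce new variables.

The notation $\Ot(\cdot)$ hides factors polynomial in the logarithms of $m$, $W$,
$k$ and $1/\delta$, where $\delta$ is the error probability. The polynomial may
depend on the constant $h$.

\section{Arbitrary SAT preprocessors and MaxSAT}\label{s:main}

We would like a MaxSAT instance whose size is governed by
\[
  s=\max_{M\subseteq\Lambda}\size{\p(F_M,X)},
\]
that is, by what $\p$ achieves on the formulas that a solver might have to test.
The next example shows that neither ignoring the labels nor preserving the MCSes
can provide this.

\begin{example}\label{ex:vc}
Take a graph with $m$ vertices, none of them isolated. Form the WCNF with a hard
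clause $(x_u\lor x_v)$ for each edge $uv$, and a soft clause $(\neg x_v)$ of
weight~1 for each vertex $v$. Its solutions are the minimum vertex covers. Let
$X=\emptyset$. In $F_M$ a variable occurs negatively only in its own unit clause,
if at all. Hence BVE eliminates all variables, and $s\le2$.

On the whole formula BVE returns $\{\Box\}$, whatever the graph is, and so
reconstruction is NP-hard. The labelled rules of~\cite{BMM13} preserve all MCSes.
Every vertex lies in some minimal vertex cover, so any technique with this property
must retain all $m$ labels, however small the optimum is.
\end{example}

\subsection{Core width}

We will test a set of labels by testing its small subsets. The following parameter
says when this suffices.

\begin{definition}[Core width]\label{def:width}
An LCNF $\Phi$ has \emph{core width at most $h$ over $X$} if the following holds
for every assignment $\tau$ to $X$ and every $M\subseteq\Lambda$: if $\tau$ extends
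to $F_L$ for all $L\subseteq M$ with $|L|\le h$, then $\tau$ extends to $F_M$. A
\emph{gluing procedure} for a class of such formulas is a polynomial-time algorithm
that receives $\Phi$, $\tau$, $M$ and, for each such $L$, a model $\mu_L$ of $F_L$
extending $\tau$, and returns a model of $F_M$ extending $\tau$.
\end{definition}

Equivalently, after any assignment to $X$ is substituted into $\Phi$, all MUSes
have at most $h$ labels. The MUSes of $\Phi$ itself may be arbitrarily large. In
Example~\ref{ex:vc} the core width is~2, and one glues by setting $x_v=0$ exactly
for $v\in M$.

We now give a general sufficient condition. Say that $X$ \emph{determines} a set of
variables $D\supseteq X$ if any two models of $F_\emptyset$ that agree on $X$ agree
on $D$. One can always take $D=X$, and one can add the outputs of gates that the
hard clauses define from $X$. Definability is used in a similar way in
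preprocessing for model counting~\cite{LLM16}. Call two labelled clauses adjacent
if they share a variable outside $D$, and call the connected components
\emph{blocks}.

\begin{proposition}\label{pr:width}
Fix $h$. Suppose that $X$ determines a given set $D$, and that every block either
(i)~has at most $h$ labels in total, or (ii)~has $c$ variables outside $D$ and
label-sets of size at most $p$, where $p\ge1$ and $2^cp\le h$. Then $\Phi$ has core
width at most $h$ over $X$, and there is a gluing procedure.
\end{proposition}
\begin{proof}
Let $\tau$, $M$ and the models $\mu_L$ be given. All $\mu_L$ satisfy $F_\emptyset$
and extend $\tau$, so they have a common restriction $\sigma$ to $D$. For a block
$B$, let $B_M$ be the set of its clauses whose label-sets lie in $M$. Different
blocks share no variable outside $D$. It therefore suffices to extend $\sigma$ to a
model of each $B_M$ separately.

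In case~(i), let $L$ consist of the labels of $B$ that lie in $M$. Then $|L|\le h$
and $B_M\subseteq F_L$, so $\mu_L$ is the required extension. In case~(ii), try all
$2^c\le h$ extensions of $\sigma$ to the variables of $B$. Suppose that each of
them falsifies a clause of $B_M$. Pick one such labelled clause for each extension,
and let $L\subseteq M$ be the union of their label-sets. Then $|L|\le2^cp\le h$,
and no extension of $\sigma$ satisfies $F_L$. This contradicts the existence of
$\mu_L$.\qed
\end{proof}

In particular, a WCNF has core width at most~1 when $X$ determines all its
variables, and at most~2 when no clause has two variables outside $D$.

\subsection{Pooling the labels}

Let $\lambda=\lceil\log_2(W+1)\rceil+\lceil\log_2(m+1)\rceil$ and
$U=\{0,1\}^\lambda$. We identify each label with the string in $U$ that consists of
its weight followed by its serial number. For any $u\in U$, let $w(u)$ be the number
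written in the weight field of $u$. The string $0^\lambda$ has weight~0 and is not a
label. Thus the cost of removing a label can be read off its name, and no table of
labels has to be stored.

\begin{definition}[Design]\label{def:design}
Let $k,h\ge1$. A \emph{$(k,h)$-design} consists of sets $Q_1,\dots,Q_T\subseteq U$,
called \emph{pools}, and of a circuit with input $z=(z_1,\dots,z_k)\in U^k$ and
outputs $\ok,e_1,\dots,e_T$, such that for every $z$:
\begin{description}
\item[(D1)] if $e_j(z)=1$, then $Q_j$ contains none of $z_1,\dots,z_k$;
\item[(D2)] if $\ok(z)=1$, then every $L\subseteq U\setminus\{z_1,\dots,z_k\}$ with
$|L|\le h$ is contained in a pool $Q_j$ with $e_j(z)=1$.
\end{description}
The design \emph{accepts} a set $R\subseteq\Lambda$ with $|R|\le k$ if
$\ok(z^R)=1$, where $z^R$ lists $R$ in increasing order and is padded with copies
of $0^\lambda$.
\end{definition}

Pools will be given by polynomial-time membership tests.

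\subsubsection{The preprocessed formula}

Given a design, let $G_j=\p(F_{Q_j\cap\Lambda},X)$ for $j\in[T]$. Rename the
variables of $G_j$ outside $X$, so that they occur nowhere else. The WCNF $F^*$ has
a new variable for each input bit and each gate of the circuit, and consists of:
\begin{enumerate}
\item hard clauses stating that every gate has the correct value, and the hard
clause $(\ok)$;
\item the hard clause $(\neg e_j\lor C)$ for every $j\in[T]$ and $C\in G_j$;
\item the soft clause $(\neg z_{i,b})$ with weight $2^b$, for every $i\in[k]$ and
every bit $z_{i,b}$ of value $2^b$ in the weight field of $z_i$.
\end{enumerate}
The cost of a MaxSAT model of $F^*$ is $\sum_i w(z_i)$. If the circuit has $S$
gates, then $\size{F^*}=O(S+k\lambda+Ts)$.

\begin{proposition}\label{pr:pool}
Let $\Phi$ have core width at most $h$ over $X$, with $h$ fixed.
\begin{description}
\item[(a)] Let $\mu^*$ be a MaxSAT model of $F^*$. Let $\tau$ be its restriction to
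$X$, let $z$ be the circuit input it specifies, and let
$R=\Lambda\cap\{z_1,\dots,z_k\}$. Then $w(R)\le\cost(\mu^*)$, and $\tau$ extends to
$F_{\Lambda\setminus R}$. Given a gluing procedure, an extension can be computed in
polynomial time.
\item[(b)] If the design accepts $R$, and an assignment $\tau$ to $X$ extends to
$F_{\Lambda\setminus R}$, then $F^*$ has a MaxSAT model of cost $w(R)$ that agrees
with $\tau$.
\end{description}
\end{proposition}
\begin{proof}
(a) Every label in $R$ is one of the $z_i$, so $w(R)\le\sum_iw(z_i)=\cost(\mu^*)$.
Let $L\subseteq\Lambda\setminus R$ with $|L|\le h$. Then $L$ contains no $z_i$.
Since $\ok(z)=1$, (D2) gives a pool $Q_j\supseteq L$ with $e_j(z)=1$. Hence $\mu^*$
satisfies $G_j$. By Definition~\ref{def:pre}(ii) we can compute a model $\mu_L$ of
$F_{Q_j\cap\Lambda}$ extending $\tau$. It is also a model of $F_L$, because
$F_L\subseteq F_{Q_j\cap\Lambda}$. By Definition~\ref{def:width}, $\tau$ extends to
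$F_{\Lambda\setminus R}$. There are at most $(m+1)^h$ sets $L$, so the whole input
of the gluing procedure can be prepared in polynomial time.

(b) Set the circuit input to $z^R$, and evaluate the gates. This satisfies the
clauses of the first kind, at cost $w(R)$. If $e_j(z^R)=0$, all clauses
$(\neg e_j\lor C)$ are satisfied. If $e_j(z^R)=1$, then
$Q_j\cap\Lambda\subseteq\Lambda\setminus R$ by (D1). So $\tau$ extends to
$F_{Q_j\cap\Lambda}$, and by Definition~\ref{def:pre}(i) it extends to $G_j$. The
formulas $G_j$ share only variables of $X$, so these extensions can be
combined.\qed
\end{proof}

\subsubsection{Two designs}

To keep the circuits small we use a standard consequence of sorting.

\begin{lemma}\label{l:lookup}
Given two lists of $r$-bit strings, with $N\ge2$ entries in total, a circuit of size
$O(N(r+\log N)\log^2N)$ can decide for every entry of the second list whether it
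occurs in the first.
\end{lemma}
\begin{proof}
Tag each entry with its list and its position. Sort by the strings using Batcher's
network of $O(N\log^2N)$ comparators~\cite{Bat68}, breaking ties in favour of the
first list. Scan the result, and mark an entry if it comes from the first list, or
if its predecessor is marked and has the same string. Sort again by the tags.\qed
\end{proof}

The deterministic design uses Reed--Solomon codes, as in the superimposed codes of
Kautz and Singleton~\cite{KS64} and the coverings of Karthik and
Parter~\cite{KP21}.

\begin{proposition}\label{pr:det}
For fixed $h$, one can construct in time polynomial in $k$ and $\lambda$ a
$(k,h)$-design with $\Ot(k^{h+1})$ pools and gates that accepts every set of at
most $k$ labels.
\end{proposition}
\begin{proof}
Choose a prime $q$ with $kh\lambda<q\le2kh\lambda$. For $u\in U$, let $f_u$ be the
polynomial over $\mathbb{F}_q$ of degree less than $\lambda$ whose coefficients are
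the bits of $u$. For $a\in\mathbb{F}_q$ and $J\subseteq\mathbb{F}_q$ with
$|J|\le h$, define the pool
\[
  Q_{a,J}=\{\,u\in U \mid f_u(a)\in J\,\}.
\]
There are $T\le q(q+1)^h$ pools. Let $e_{a,J}(z)=1$ iff $f_{z_i}(a)\notin J$ for
all $i$, and let $\ok$ be the constant~1. Then (D1) holds by definition.

For (D2), let $L$ have at most $h$ elements, none of which is a $z_i$. The
polynomial $\prod_{u\in L}\prod_{i\in[k]}(f_u-f_{z_i})$ is nonzero and has degree
less than $q$. So it does not vanish at some $a\in\mathbb{F}_q$. For
$J=\{f_u(a)\mid u\in L\}$ we have $L\subseteq Q_{a,J}$ and $e_{a,J}(z)=1$.

For each $a$, the circuit computes the $k$ values $f_{z_i}(a)$ by Horner's rule,
using $O(k\lambda\log^2q)$ gates. By Lemma~\ref{l:lookup}, $O(q\log^3q)$ further
gates tell which elements of $\mathbb{F}_q$ occur among these values. Each
$e_{a,J}$ then takes $O(h)$ gates. The total is
$\Ot(k^2)+O(hT)=\Ot(k^{h+1})$.\qed
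\end{proof}

A factor $k$ can be saved because the design needs to accept only one optimal set
$R$. The difficulty is that (D2) must still hold for \emph{all} $z$, as the solver
would exploit any exception, and the circuit is too small to inspect the labels one
by one. We hash prefixes, as in the binary splitting schemes of Cheraghchi and
Nakos~\cite{CN20} and of Price and Scarlett~\cite{PS20}. Then it is enough to
inspect $k\lambda$ prefixes.

\begin{proposition}\label{pr:rand}
For fixed $h$ and any $\delta\in(0,1)$, one can sample in time polynomial in $k$,
$\lambda$ and $\log(1/\delta)$ a $(k,h)$-design with $\Ot(k^h)$ pools and gates,
such that each fixed set of at most $k$ labels is accepted with probability at
least $1-\delta$.
\end{proposition}
\begin{proof}
Let $q=2^r$ satisfy $2k\le q<4k$, and let
$\rho=\lceil\log_2(k\lambda/\delta)\rceil$. Write $u[i]$ for the prefix of $u$ of
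length $i$. For $i\in[\lambda]$ and $a\in[\rho]$, choose independent uniform
matrices $A_{i,a}\in\mathbb{F}_2^{r\times i}$. For $b\in\mathbb{F}_2^r$, define the
\emph{bucket}
\[
  B_{i,a,b}=\{\,u\in U \mid A_{i,a}\,u[i]=b\,\}.
\]
Given $z$, call a bucket \emph{clean} if it contains none of $z_1,\dots,z_k$. For
every set of at most $h$ buckets we form a pool, namely their union. Its output $e$
is~1 iff all these buckets are clean. So (D1) holds, and
$T\le(\lambda\rho q+1)^h=\Ot(k^h)$.

For $j\in[k]$ and $i\in[\lambda]$, let $v_{j,i}$ be $z_j[i]$ with its last bit
flipped. Call $(j,i)$ an \emph{exit} if $v_{j,i}$ is a prefix of none of
$z_1,\dots,z_k$. Let $\ok(z)=1$ iff for every exit $(j,i)$ there is an $a\in[\rho]$
such that the bucket $B_{i,a,b}$ with $b=A_{i,a}v_{j,i}$ is clean.

We claim that (D2) holds for every choice of the matrices. Let $\ok(z)=1$ and
$u\notin\{z_1,\dots,z_k\}$. Let $i\ge1$ be least such that $u[i]$ is a prefix of
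none of $z_1,\dots,z_k$. Then $u[i-1]=z_j[i-1]$ for some $j$, and so $u[i]=v_{j,i}$
and $(j,i)$ is an exit. The clean bucket that exists for this exit contains $u$.
Hence any set of at most $h$ such strings $u$ lies in a union of at most $h$ clean
buckets, as claimed.

Next, fix $z$. Its exits do not depend on the matrices. For an exit $(j,i)$ and any
$j'\in[k]$, the vectors $v_{j,i}$ and $z_{j'}[i]$ differ. So $A_{i,a}$ maps them to
the same value with probability $1/q$. The bucket for a given $a$ therefore fails
to be clean with probability at most $k/q\le1/2$, independently for different $a$.
There are at most $k\lambda$ exits, so
$\Pr[\ok(z)=0]\le k\lambda2^{-\rho}\le\delta$.

It remains to count gates. All the products $A_{i,a}z_j[i]$ and $A_{i,a}v_{j,i}$
take $O(k\lambda^2\rho r)$ gates. For each $i$, one use of Lemma~\ref{l:lookup}
with $2k$ entries identifies the exits. For each $(i,a)$, one use with $2k+q$
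entries tells which $b\in\mathbb{F}_2^r$, and which vectors $A_{i,a}v_{j,i}$, occur
among $A_{i,a}z_1[i],\dots,A_{i,a}z_k[i]$. From these bits, $\ok$ takes
$O(k\lambda\rho)$ gates, and each output $e$ takes $O(h)$. The total is
$\Ot(k)+O(hT)=\Ot(k^h)$.\qed
\end{proof}

\subsubsection{Soundness for MaxSAT}

\begin{theorem}\label{th:main}
Fix a SAT preprocessor $\p$ and an integer $h\ge1$. Let an instance
$(\Phi,X,\Gamma)$ and an integer $k\ge0$ be given, and assume that
\begin{description}
\item[(A1)] $\Phi$ has core width at most $h$ over $X$, and
\item[(A2)] some solution $(R_0,\mu_0)$ has $|R_0|\le k$.
\end{description}
Let $s=\max_M\size{\p(F_M,X)}$. In time polynomial in the input length and $k$, and
calling $\p$ only on unlabelled formulas $F_M$, one can compute a WCNF $F^*$ with
the following properties.
\begin{enumerate}
\item The optimum of $F^*\cup\Gamma$ equals that of the instance.
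\item From any MaxSAT solution of $F^*\cup\Gamma$ one can compute in polynomial time
the set $R$, and the values of $\mu$ on $X$, for some solution $(R,\mu)$ of the
instance.
\item Given a gluing procedure, all of $\mu$ can be computed in polynomial time.
The transformation is then sound for MaxSAT.
\end{enumerate}
For $k\ge1$, a deterministic algorithm achieves $\size{F^*}=\Ot(k^{h+1})\,s$. A
randomized algorithm, whose time is also polynomial in $\log(1/\delta)$, achieves
$\size{F^*}=\Ot(k^h)\,s$, with the three properties holding with probability at
least $1-\delta$. For $k=0$ one can take the hard clauses $F^*=\p(F_\Lambda,X)$,
and neither (A1) nor gluing is needed.
\end{theorem}
\begin{proof}
Let $k\ge1$. Build $F^*$ from the design of Proposition~\ref{pr:det} or that of
Proposition~\ref{pr:rand}. The bounds on size and time follow from these
propositions. The first design always accepts $R_0$, and the second does so with
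probability at least $1-\delta$. Assume that $R_0$ is accepted, and let $\opt$ be
the optimum of the instance.

The cost incurred in $\Gamma$ depends only on the values on $X$. So
Proposition~\ref{pr:pool}(b), applied to $R_0$ and the restriction of $\mu_0$ to
$X$, gives a MaxSAT model of $F^*\cup\Gamma$ of cost $\opt$. Now let $\mu^*$ be any
MaxSAT solution of $F^*\cup\Gamma$, and let $c^*\le\opt$ be its cost.
Proposition~\ref{pr:pool}(a) gives a candidate $(R,\mu)$ of cost at most $c^*$,
where $R$ is read off $\mu^*$, and $\mu$ agrees with $\mu^*$ on $X$. No candidate
costs less than $\opt$. Hence $c^*=\opt$, and $(R,\mu)$ is a solution. The last
statement of Proposition~\ref{pr:pool}(a) gives property~3.

Let $k=0$. By (A2), $\opt$ is the least cost in $\Gamma$ of an assignment to $X$
that extends to $F_\Lambda$. By Definition~\ref{def:pre}, exactly the same
assignments extend to $\p(F_\Lambda,X)$, and models can be reconstructed without
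changing them.\qed
\end{proof}

The theorem of Belov, Morgado and Marques-Silva is an instance of the case $k=0$.
Apply the selector encoding to all labels, so that none remain and (A2) holds with
$k=0$. Their labelled resolvent $(A\lor B)^{L_1\cup L_2}$ is the ordinary resolvent
of the encoded clauses. Their side condition $L_1\subseteq L_2$, for subsumption
and for self-subsuming resolution, says that the selector literals of one clause
occur in the other. So the three labelled operations are steps of a SAT
preprocessor with the selectors frozen. At the other extreme no label is encoded,
and the preprocessor runs with no side condition on labels.

\begin{corollary}\label{cor:wcnf}
Let $\p$ be a SAT preprocessor, and let $F$ be a WCNF with a MaxSAT solution that
falsifies at most $k\ge1$ soft clauses. Suppose that $X$ determines all variables
of $F$; for example, $X=\Var(F)$ and $\p$ is any polynomial-time
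equivalence-preserving technique. Then $F$ can be soundly transformed in polynomial
time into a WCNF of size $\Ot(k^2)\,s$, or, with error probability $\delta$, into
one of size $\Ot(k)\,s$. If instead each clause has at most one variable outside a
given set determined by $X$, the same holds with sizes $\Ot(k^3)\,s$ and
$\Ot(k^2)\,s$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{th:main} with Proposition~\ref{pr:width}, for $h=1$ and for
$h=2$.\qed
\end{proof}

\begin{example}
In Example~\ref{ex:vc}, let the graph have a vertex cover of size $k$. With BVE as
the black box we obtain size $\Ot(k^2)$. For fixed $k$ this is polylogarithmic in
$m$, whereas every MCS-preserving technique leaves $m$ labels. As another example,
let each label mark the clauses of a parity constraint on $d$ out of $n$ variables,
with $d$ constant, and freeze all variables. Gaussian elimination gives $s=O(n)$,
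so we obtain size $\Ot(kn)$, although $m$ may be of order $n^d$. In both cases
problem-specific kernels are available; here the bounds follow from the behaviour
of the SAT preprocessor alone.
\end{example}

The resulting procedure is as follows. Choose the frozen variables, bound the core
width, run $\p$ on the pools, solve $F^*\cup\Gamma$ with any MaxSAT solver, and
glue. For $k$ one can take the cost of any known candidate, since weights are
positive integers. A partial selector encoding may give a much smaller value. With
unit weights, suppose that we know $r$ disjoint unsatisfiable sets of labels and a
candidate of cost $c$. After these sets are encoded, (A2) holds with $k=c-r$,
because every solution removes a label from each of them.

The method has limitations. It reduces the size only when $k$ is small and $\p$ is
effective on the pools. The hard clauses belong to every pool, so whatever $\p$
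leaves of them is repeated $T$ times. Moreover, (A1) is an assumption, which the
algorithm does not test. Section~\ref{s:lb} shows that the dependence on $k$, $h$
and $s$ cannot be avoided in the worst case.

\section{Preprocessing without a bound on the optimum}\label{s:apx}

If a near-optimal solution is acceptable, then in the first setting of
Corollary~\ref{cor:wcnf} assumption (A2) can be dropped. We combine
Theorem~\ref{th:main} with the standard argument of random rounding and a union
bound over all assignments. In this section $\Ot$ also hides polynomials in
$\log(n/\varepsilon)$.

\begin{theorem}\label{th:apx}
Fix a SAT preprocessor $\p$. Let $F$ be a WCNF with satisfiable hard clauses, let
$X$ be a set of $n\ge1$ variables that determines all variables of $F$, and let
$s=\max_M\size{\p(F_M,X)}$. For $\varepsilon,\delta\in(0,1)$, a randomized
algorithm computes, in time polynomial in the input length, $1/\varepsilon$ and
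$\log(1/\delta)$, a WCNF of size $\Ot(n/\varepsilon^2)\,s$ with the following
property. With probability at least $1-\delta$, each of its MaxSAT solutions yields
in polynomial time a MaxSAT model of $F$ of cost at most $1+\varepsilon$ times the
optimum.
\end{theorem}
\begin{proof}
Let $\opt$ be the optimum of $F$. Put $\eta=\varepsilon/3$,
$N=\lceil3\eta^{-2}(n+\ln(4/\delta))\rceil$ and $k=4N$. For
$i=0,\dots,\lceil\log_2(mW)\rceil$, obtain $H_i$ from $F$ as follows. Round each
number $w(C)/2^i$ independently to its floor or its ceiling, preserving the
expectation. Use the result as the weight of the soft clause $C$, and drop $C$ if
it is~0. Apply the randomized construction of Theorem~\ref{th:main} to $H_i$, with
$h=1$, the bound $k$ and error $\delta/2$, and call the result $H_i^*$. Every
formula induced in $H_i$ is also induced in $F$, so $\size{H_i^*}=\Ot(k)\,s$.

Rename all variables so that the formulas $H_i^*$ share none. Add a new literal
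$\neg g_i$ to every hard clause of $H_i^*$, and add a soft clause $(g_i)$ whose
weight exceeds the total soft weight of $H_i^*$. Output the union of these
formulas. Whenever the hard clauses of $H_i^*$ are satisfiable, a MaxSAT solution
of the union has $g_i=1$ and restricts to a MaxSAT solution of $H_i^*$. For each
$i$ with $g_i=1$, Propositions~\ref{pr:width} and~\ref{pr:pool}(a), which do not
use (A2), give a model of the hard clauses of $F$. We return the one that is
cheapest in $F$.

If $\opt<2N$, then $H_0=F$ satisfies (A2), and we return an optimal solution with
probability at least $1-\delta/2$. Otherwise, choose $i$ with $N\le\opt/2^i<2N$.
The cost in $H_i$ of a fixed MaxSAT model $\mu$ of $F$ is a sum of independent
$\{0,1\}$-valued variables, some of them constant. Its mean is
$\cost(\mu)/2^i\ge N$. By the Chernoff bound, it deviates from the mean by more
than an $\eta$ fraction with probability at most
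$2e^{-\eta^2N/3}\le e^{-n}\delta/2$. Since $X$ determines all variables, $F$ has at
most $2^n$ MaxSAT models. So with probability at least $1-\delta/2$ none of them
deviates. In that event the optimum of $H_i$ is at most $(1+\eta)2N\le k$, so (A2)
holds for $H_i$. Also, every MaxSAT solution of $H_i$ costs at most
$\frac{1+\eta}{1-\eta}\opt\le(1+\varepsilon)\opt$ in $F$. By
Theorem~\ref{th:main}, we recover such a solution except with probability
$\delta/2$.\qed
\end{proof}

\section{Lower bounds}\label{s:lb}

\subsection{The size of the preprocessed formula}

We rely on two known results, stated here for 3-SAT. Each of the following implies
$\collapse$.
\begin{description}
\item[(F1)] (Drucker~\cite{Dru15}, in the form of~\cite[Theorem~1]{Del16}.) For some
language $L'$ and some $\varepsilon>0$, a randomized polynomial-time algorithm maps
any $t$ distinct $n$-bit instances to a string of at most
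$t^{1-\varepsilon}\,\mathrm{poly}(n)$ bits which, with probability at least $2/3$,
belongs to $L'$ if and only if one of the instances is satisfiable.
\item[(F2)] (Dell and van Melkebeek~\cite{DvM14}, Complementary Witness Lemma.) For
some polynomially bounded $t=t(n)\ge1$, a deterministic polynomial-time player who
holds $t$ instances of at most $n$ bits can decide whether one of them is
satisfiable, by sending $O(t\log t)$ bits to a computationally unbounded partner.
The partner does not see the input, and its replies are not counted.
\end{description}

\begin{theorem}\label{th:lb}
Fix an integer $h\ge1$ and rationals $c>0$ and $\varepsilon\in(0,1)$. Consider the
pairs $(\Phi,k)$ in which $\Phi$ is an LCNF with at most $k$ labels, unit weights,
label-sets of size at most $h$, and $\size{F_\Lambda}\le s$, where
$s=\lceil k^c\rceil$. Unless $\collapse$, no polynomial-time algorithm maps all
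such pairs to WCNFs of $O((k^hs)^{1-\varepsilon})$ bits and either (i)~preserves
the optimum with probability at least $2/3$, or (ii)~is deterministic and sound for
MaxSAT.
\end{theorem}
\begin{proof}
Let $t$ instances of 3-SAT of at most $n$ bits be given, where $\log t=O(n)$. Rename
their variables so that all use the same $n$ variables. Let
\[
  \beta=\max\{1,\lceil(\log_2t)/(h+c)\rceil\},\qquad
  \alpha=\lceil c\beta\rceil,\qquad B=2^\beta.
\]
Then $t\le2^{\alpha+h\beta}=O(B^{h+c})=O(t)$. Repeating instances if necessary,
index them as $G_{a,b_1,\dots,b_h}$ with $a\in\{0,1\}^\alpha$ and
$b_1,\dots,b_h\in\{0,1\}^\beta$.

Take a vector $x$ of $\alpha$ new variables, and vectors $y_1,\dots,y_h$ of $\beta$
new variables each. The labels of $\Phi$ are the $hB$ pairs
$(j,b)\in[h]\times\{0,1\}^\beta$. Its clauses are:
\begin{itemize}
\item for each label $(j,b)$, the $\beta$ unit clauses expressing $y_j=b$, with
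label-set $\{(j,b)\}$;
\item for each clause $C$ of each $G_{a,b_1,\dots,b_h}$, the clause
$(x\ne a)\lor C$, with label-set $\{(1,b_1),\dots,(h,b_h)\}$.
\end{itemize}
Here $(x\ne a)$ is the clause over $x$ that is falsified only by $a$.

If $F_M$ is satisfiable, then $M$ contains at most one label $(j,b)$ for each $j$.
So the optimum is at least $h(B-1)$. Equality holds iff $F_M$ is satisfiable for
some $M=\{(1,b_1),\dots,(h,b_h)\}$. For this $M$, setting each $y_j=b_j$ and $x=a$
reduces $F_M$ to $G_{a,b_1,\dots,b_h}$. Hence the optimum equals $h(B-1)$ iff one
of the given instances is satisfiable.

Once the labels are dropped, most of the clauses coincide. The set $F_\Lambda$ has
at most $2h\beta$ unit clauses over the $y_j$, and at most $2^\alpha(2n+1)^3$ other
clauses, each with at most $\alpha+3$ literals. So
$\size{F_\Lambda}\le B^c\,\mathrm{poly}(n)$. Let $k$ be the least integer with
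$k\ge hB$ and $k^c\ge\size{F_\Lambda}$. Then $(\Phi,k)$ is one of the pairs in the
statement, and $k\le B\,\mathrm{poly}(n)$. Consequently
$k^hs\le t\,\mathrm{poly}(n)$, and the assumed algorithm outputs a WCNF $F'$ of at
most $t^{1-\varepsilon}\,\mathrm{poly}(n)$ bits.

In case~(i), output $F'$ together with the number $h(B-1)$. This gives (F1), where
$L'$ consists of the pairs of a WCNF and its optimum. In case~(ii), take $t=n^d$
with $d$ so large that $F'$ has $O(t)$ bits. The player sends $F'$, receives a
MaxSAT solution of it, reconstructs a solution of $\Phi$, and compares its cost
with $h(B-1)$. This gives (F2).\qed
\end{proof}

These inputs satisfy all assumptions of Theorem~\ref{th:main}, with all variables
frozen and with the identity as $\p$; see Proposition~\ref{pr:width}(i). The
randomized algorithm maps them to $k^hs\cdot\mathrm{polylog}(k)$ bits. So its
exponents are optimal for every $h$ and every polynomial relation between $k$ and
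$s$, even among methods that do not treat $\p$ as a black box.

The lower bound also holds for ordinary partial MaxSAT with BVE as $\p$. Regard the
full selector encoding of $\Phi$ as a WCNF, and freeze only the original variables.
A formula induced in this WCNF consists of the hard clauses and the units $(a_l)$
for $l\in M$. Eliminating $a_l$ strips the literal $\neg a_l$ from its clauses if
$l\in M$, and deletes these clauses otherwise. In both cases the number of clauses
drops. So BVE returns $F_M$, and the bounds $h$ and $s$ remain valid. As $h$ is
arbitrary, no size bound polynomial in $k$ and $s$ holds for BVE without a
restriction on the core width, unless $\collapse$.

\subsection{The number of pools}

The deterministic construction uses about $k$ times as many pools as the randomized
one. This is necessary if the pools are chosen without looking at the clauses. The
counting in the proof below is the classical one for cover-free
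families~\cite{DR82,SWZ00}.

\begin{proposition}
Let $k,h\ge1$ and $|\Lambda|\ge k^2+h$, and let $\mathcal{Q}$ be a family of subsets
of $\Lambda$. Suppose that the formulas $(F_Q)_{Q\in\mathcal{Q}}$ determine the
optimum among the unit-weight LCNFs that have the labels $\Lambda$, label-sets of
size at most $h$, and optimum at most $k$. Then $|\mathcal{Q}|\ge\binom{k+h}{h+1}$.
\end{proposition}
\begin{proof}
Call a family \emph{$(h,r)$-cover-free} if for all disjoint $L,R$ with
$1\le|L|\le h$ and $|R|\le r$, some member contains $L$ and misses $R$. For such
$L$ and $R$, with $r=k-1$, let
\[
  \Phi_1=\{(y)^{\{l\}}\mid l\in\Lambda\}\cup\{\Box^{\{l\}}\mid l\in R\},
  \qquad \Phi_2=\Phi_1\cup\{\Box^L\}.
\]
The optima are $|R|$ and $|R|+1$. The two LCNFs induce different formulas on $Q$
only if $Q$ contains $L$ and misses $R$. So $\mathcal{Q}$ is $(h,k-1)$-cover-free.

We show by induction on $h+r$ that an $(h,r)$-cover-free family on at least
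$\binom{r+2}{2}+h$ points has at least $\binom{r+h+1}{h+1}$ members. Taking $r=k-1$
then finishes the proof. The case $r=0$ is clear, so let $r\ge1$. For any point $u$,
the members that miss $u$ are $(h,r-1)$-cover-free on the other points. Hence there
are at least $\binom{r+h}{h+1}$ of them, and it suffices to find a point $u$ that
lies in at least $\binom{r+h}{h}$ members.

If $h\ge2$, any $u$ will do, because the members containing $u$ are
$(h-1,r)$-cover-free on the other points. Let $h=1$. If all singletons are members,
there are more than $\binom{r+2}{2}$ members, and we are done. Otherwise take $u$
such that $\{u\}$ is not a member. If $u$ were in at most $r$ members, we could pick
a further point from each of them, and the resulting set $R$ would violate the
definition for $L=\{u\}$. So $u$ lies in at least $r+1$ members.\qed
\end{proof}

\section{Conclusion}\label{s:conc}

We have shown that a SAT preprocessor does not have to be adapted rule by rule to be
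used for MaxSAT. If the core width is at most a constant $h$, and some solution
removes at most $k$ labels, then the size it attains on induced subformulas can be
attained for MaxSAT up to a factor $\Ot(k^h)$ with randomization, and
$\Ot(k^{h+1})$ without. The transformation preserves the optimum, and it is sound
whenever models can be glued. In particular, it is sound for every
equivalence-preserving technique on weighted CNFs. Unless $\collapse$, the exponent
$h$ cannot be improved.

The results are theoretical, and we have not evaluated the construction on
benchmarks. It remains open whether a deterministic method that inspects the clauses
can reach size $\Ot(k^h)\,s$ for every preprocessor.

\end{document}
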